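\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\WW}{\mathbb W}
\newcommand{\NN}{\mathcal N}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Density-valued VAR Models with Latent Factors\\ and an Unknown Transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vector autoregressions (VARs) for time series of densities are fitted after the densities have been mapped into a linear space, so the resulting Granger network depends on a map that the analyst has to guess. We show that the guess can be avoided. Suppose that regional densities follow a cross-regional VAR with latent factors after some unknown one-to-one transformation. We assume that the errors are bounded, have regular densities and are independent across regions; that the factors are bounded, exogenous and shared between regions, and leave at least one direction of each region unaffected; that each region depends on its own first lag; and that the regional supports are connected and overlap. The stationary law of the observed densities then determines the VAR coefficients, through the dominant eigenvalue and eigenspace of a conditional moment equation. This holds for every measurable transformation into a Euclidean space, with unknown error laws, an unknown number of factors and as few as two regions. If the transformation is analytic in the spline weights, and mixing and small-ball conditions hold, an estimator that does not use it is root-$T$ consistent and asymptotically normal. The factors may contain smooth trends, and each density may be seen only through $T^{\eta}$ draws, for any fixed $\eta>0$. For continuous transformations into an infinite-dimensional Hilbert space, such as log-ratio or Wasserstein coordinates, we prove that all edges are identified under convex support conditions.
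\end{abstract}

\section{Introduction}
\label{sec:intro}

A laboratory that processes PCR tests during an epidemic obtains, for every week and region, a whole distribution of cycle threshold values. \citet{MH} asked whether the distribution in one region helps to predict the distribution in another once nationwide movements are accounted for. They represent each density by spline weights, send the weights to a Euclidean space by a generalized logit map, and fit a vector autoregression (VAR) with latent factors. The significant coefficients form a directed network.

Every edge in such a network is conditional on the choice of the map. Densities can be made into vectors through their values, their logarithms, their square roots or their quantiles, and the generalized logit itself has a free parameter. Dynamics that are linear in one of these coordinate systems are generally nonlinear in the others, and subject knowledge seldom says which is right. The choice matters. In Section~\ref{sec:model}, an arbitrarily small distortion of the correct coordinates makes least squares converge to an edge that does not exist.

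One would like the data to supply the coordinates, but the latent factors stand in the way. The common component has low rank in the correct coordinates and need not have low rank in others, so principal components cannot be used to remove it first. The coordinates cannot be found first by looking for serially independent disturbances, because the disturbances contain the factors.

This paper treats the transformation and the factors as unknown at the same time. Write $P_{t,c}$ for the density of region $c$ at time $t$, and take one lag for simplicity. We look for a number $\lambda$ and real-valued functions $h_d$ of a density, not all constant, such that
\begin{equation}
E\bigl[h_c(P_{t,c})\mid P_{t-1},\,(P_{t,d})_{d\ne c}\bigr]
=\text{const}+\lambda h_c(P_{t-1,c})+\sum_{d\ne c}h_d(P_{t-1,d}).
\label{eq:intro}
\end{equation}
No transformation, metric or factor appears in this equation. We prove that the solution $\lambda$ of largest modulus is the own-lag coefficient $V_{cc}$. The corresponding functions $h_c$ are exactly the true linear coordinates that the factors do not move, and $h_d=V_{cd}h_c$ up to a constant. Conditioning on the \emph{current} densities of the other regions is what excludes solutions created by the factors.

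The assumptions are stated in Section~\ref{sec:theory}. The errors are bounded, have regular densities, and are independent over time and across regions. The factors are bounded and exogenous, none is private to one region, and the loadings of a single region do not span the whole coordinate space. Each region has a nonzero own first lag, and the regional supports are connected and overlap. The network may be dense, and no strong-factor condition is imposed.

There are three main results. Theorem~\ref{thm:id} identifies all VAR coefficients when the transformation is an arbitrary measurable injection into a Euclidean space. Theorem~\ref{thm:clt} gives root-$T$ normal inference when the transformation is analytic and the process satisfies mixing and small-ball conditions. Its corollaries give false discovery rate control for the edges and cover densities that are observed only through samples. Theorem~\ref{thm:hilbert} identifies the edges for continuous transformations into an infinite-dimensional Hilbert space, under convex support conditions. Under these assumptions the network is a property of the density process itself.

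\section{Related Work}
\label{sec:lit}

\subsection{Density-valued time series}

Linear methods for densities rest on a choice of coordinates. Examples are the log quantile density of \citet{PM}, the log-ratio coordinates of \citet{BEP}, and the Wasserstein tangent space used for autoregression by \citet{ZKP}. In these papers and in \citet{MH}, the coordinates are fixed before the model is fitted. We keep the dynamic equation of \citet{MH} and make the coordinates part of the unknown parameter.

\subsection{Latent factor components}

Least squares with interactive effects was analyzed by \citet{Bai}, and with lagged outcomes by \citet{MW}. \citet{AWZ} allow weak factors when the regressors are strictly exogenous. \citet{Geiger} study identification of a VAR with hidden components. All of them observe the outcome on the scale on which the model is linear.

Our treatment of the factors borrows two ideas. Other units serve as proxies for a common shock, as in \citet{Pes}. A proxy is used through the injectivity of a conditional expectation, as in \citet{HS} and \citet{MGT}. We need that injectivity only to prove uniqueness. The estimator never inverts it, and so does not inherit the slow rates of deconvolution.

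\subsection{Network dependence under unknown transformations}

Root-$n$ inference with an unknown monotone transformation of a scalar outcome goes back to \citet{Hor}; see also \citet{CKK}. \citet{FHP} treat Gaussian VARs whose coordinates are transformed monotonically one at a time. Those methods use the order of the real line, which has no counterpart for a general map of densities.

The closest identification result is that of \citet{DM}, building on \citet{Mat}. They show that a nonlinear structural VAR with an unknown invertible, locally Lipschitz map on the left-hand side is identified up to an orthogonal matrix. Their lag function is more general than ours and their shocks have full support, but the disturbances are independent over time, which excludes persistent latent factors. Related results based on nonlinear independent component analysis \citep{Yao,Vir} also rely on independent or conditionally independent innovations. We know of no earlier result that identifies a VAR network under both an unknown multivariate transformation and latent confounding factors, or that gives root-$T$ inference in that setting.

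Obtaining transformations as eigenfunctions of conditional expectations is the idea of \citet{BF}, from whom we also take the compactness argument for additive functions. \citet{Chr} develops sieve inference for a simple, isolated eigenvalue of a Markov operator. Our problem is overidentified and its eigenvalue is generally multiple. The main work is to show that its dominant eigenspace is the structural one. That step uses the classical Pexider equation \citep{Acz}.

\section{Method}
\label{sec:met}

\subsection{Model description}
\label{sec:model}

Let $\mathcal P$ be a standard Borel space of densities. We observe $P_{t,c}\in\mathcal P$ for regions $c=1,\ldots,C$, where $C\ge2$. For an unknown Borel injection $\psi:\mathcal P\to\R^J$, the vectors $Y_{t,c}=\psi(P_{t,c})$ satisfy
\begin{equation}
Y_{t,c}=\alpha_c+\sum_{k=1}^p\sum_{d=1}^C V_{k,cd}Y_{t-k,d}+\Lambda_cf_t+\varepsilon_{t,c}.
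\label{eq:model}
\end{equation}
The $V_{k,cd}$ are scalars, $\Lambda_c$ is $J\times r$, and $f_t\in\R^r$ is unobserved. There is an edge from $d$ to $c\ne d$ if some $V_{k,cd}$ is nonzero. When $\psi$ is a known generalized logit, this is the model of \citet{MH}. A \emph{representation} of a density process is a choice of $\psi$, coefficients, factors and errors that generates its law through \eqref{eq:model}. Two representations may have different $J$ and $r$.

\paragraph{Example: a false edge from wrong coordinates.}
Take $J=p=1$, $C=2$, no factors or intercepts, $V_{11}=V_{21}=V_{22}=1/2$ and $V_{12}=0$. Let the errors be as in Assumption~C(i) below, with $\kappa_3=E\varepsilon_{t,1}^3\ne0$. Suppose the analyst works with $g(Y)=Y+\delta Y^2$, which is one-to-one on the support for small $\delta$. Then
\[
E[g(Y_{t,1})\mid Y_{t-1}]=\text{const}+\tfrac12g(Y_{t-1,1})-\tfrac{\delta}{4}Y_{t-1,1}^2 .
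\]
The error $\varepsilon_{t-j,1}$ enters $Y_{t,1}$ with weight $2^{-j}$ and $Y_{t,2}$ with weight $j2^{-j}$. Hence the residual of $Y_{t,2}$ on $Y_{t,1}$ is $Y^\perp=Y_{t,2}-Y_{t,1}/3$, and $\Cov(Y_{t,1}^2,Y^\perp)=-32\kappa_3/147$. The population least-squares coefficient of the absent edge from 2 to 1 is therefore $8\delta\kappa_3/(147\Var Y^\perp)+O(\delta^2)$, which is nonzero for all small $\delta\ne0$.

\subsection{An eigenvalue problem}
\label{sec:eigen}

We treat one equation at a time, so fix $c$. Let $I=\{1,\ldots,p\}\times\{1,\ldots,C\}$, and denote the index $(1,c)$ of the own first lag by $0$. Let $\mu_d$ be the stationary law of $P_{t,d}$. For $i=(k,d)$ put
\[
X_{t,i}=P_{t-k,d},\qquad \beta_i=V_{k,cd},\qquad \mu_i=\mu_d ,
\]
and write $\rho=\beta_0$. The target is $\beta=(\beta_i)_{i\in I}$. The instruments are $W_t=(X_t,P_{t,-c})$, where the subscript $-c$ stacks all regions other than $c$.

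Functions are taken modulo additive constants, with covariance as the inner product. With this convention let $\HH=\bigoplus_{i\in I}L^2(\mu_i)$, and let $\WW$ be the space of square-integrable functions of $W_t$. For $\lambda\in\R$ and $h=(h_i)\in\HH$ define
\[
R_t(\lambda,h)=h_0(P_{t,c})-\lambda h_0(X_{t,0})-\sum_{i\ne0}h_i(X_{t,i}),
\qquad
A_\lambda h=E[R_t(\lambda,h)\mid W_t].
\]
The operators $A_\lambda:\HH\to\WW$ depend only on the law of the observed densities, and \eqref{eq:intro} reads $A_\lambda h=0$. We also use
\[
Kh=E[h_0(P_{t,c})\mid W_t],\qquad Bh=h_0(X_{t,0}),\qquad S_\lambda h=\lambda Bh+\sum_{i\ne0}h_i(X_{t,i}),
\]
so that $A_\lambda=K-S_\lambda=A_\rho-(\lambda-\rho)B$.

The directions that the factors do not move form the space
\[
\mathcal A=\{a\in\R^J:\ a'\Lambda_cf_t\text{ is almost surely constant}\},\qquad m=\dim\mathcal A .
\]
For $a\in\R^J$ let $n(a)\in\HH$ have components $n(a)_0=a'\psi$ and $n(a)_i=\beta_ia'\psi$ for $i\ne0$. Put $\NN=\{n(a):a\in\mathcal A\}$. For $a\in\mathcal A$ we have $R_t(\rho,n(a))=a'\varepsilon_{t,c}+\text{const}$, so $A_\rho$ vanishes on $\NN$ under the assumptions below.

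\subsection{Estimation}
\label{sec:est}

For estimation the densities are mixtures of $J+1$ fixed, linearly independent splines. We identify each density with its $J$ free weights, and we observe it for $t=1-p,\ldots,T$. Set
\[
L=\lceil\log^2T\rceil,\qquad \tau=T^{-1/3},
\]
and let $\bar\lambda$ be a known bound on $|\rho|$. Let $\HH_T\subset\HH$ consist of the tuples of polynomials of degree at most $L$. Let $\WW_T$ be any nonrandom space of polynomials in $W_t$ of degree at most $L$ that contains every $h_i(X_{t,i})$, $h\in\HH_T$, and that contains each fixed polynomial once $T$ is large.

Sample covariances give inner products on $\HH_T$ and $\WW_T$, with norms $\|\cdot\|_T$. In this subsection orthogonality, singular values and adjoints refer to them. Let $\hat A_\lambda h\in\WW_T$ be the fitted value from a regression, with an intercept, of $R_t(\lambda,h)$ on $\WW_T$.

\paragraph{Step 1: The dominant eigenvalue.}
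Let $\tilde\rho$ have the largest modulus among the $\lambda\in[-\bar\lambda,\bar\lambda]$ for which the smallest singular value of $\hat A_\lambda$ is at most $\tau$. Let $\tilde\NN$ be spanned by the right singular vectors of $\hat A_{\tilde\rho}$ with singular values at most $\sqrt\tau$. Choose an orthonormal basis $\tilde h^1,\ldots,\tilde h^{\hat m}$ of $\tilde\NN$.

\paragraph{Step 2: One linear update.}
Let $(\hat\rho,\hat h^1,\ldots,\hat h^{\hat m})$ minimize
\[
\sum_{j}\bigl\|\hat A_{\tilde\rho}h^j-(\lambda-\tilde\rho)B\tilde h^j\bigr\|_T^2
\quad\text{over }\lambda\in\R,\ h^j\in\tilde h^j+\tilde\NN^\perp .
\]
This is a linear least-squares problem. Its design operator, defined on $\R\times(\tilde\NN^\perp)^{\hat m}$, is
\[
\hat D(s,u)=\bigl(sB\tilde h^j-\hat A_{\tilde\rho}u^j\bigr)_j .
\]

\paragraph{Step 3: The coefficients.}
The functions $\hat h_0^j$ and $\hat h_i^j$ can be compared only where both regions have data. For $i\ne0$ and polynomials of degree at most $L$, define a bilinear form by
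\[
[g,g]_{i,T}=\min_{g_1+g_2=g}\bigl\{\widehat{\Var}\,g_1(X_{t,0})+\widehat{\Var}\,g_2(X_{t,i})\bigr\}.
\]
Its matrix is the parallel sum \citep{AD} of the two sample covariance matrices, that is, the inverse of the sum of their inverses. Set $\hat\beta_0=\hat\rho$ and
\[
\hat\beta_i=\frac{\sum_j[\hat h_0^j,\hat h_i^j]_{i,T}}{\sum_j[\hat h_0^j,\hat h_0^j]_{i,T}},\qquad i\ne0 .
\]

\paragraph{Step 4: Standard errors.}
Define a linear map $\hat\ell$ with values in $\R^I$ by
\begin{equation}
\hat\ell(s,u)_0=s,\qquad
\hat\ell(s,u)_i=\frac{\sum_j[\hat h_0^j,\,u_i^j-\hat\beta_iu_0^j]_{i,T}}{\sum_j[\hat h_0^j,\hat h_0^j]_{i,T}} .
\label{eq:ell}
\end{equation}
Let $\hat\Sigma$ be the sample covariance matrix of $(R_t(\tilde\rho,\tilde h^j))_j$. With $+$ denoting the Moore--Penrose inverse, put
\[
\hat\Xi=\hat\ell\hat D^+,\qquad \hat\Omega=\hat\Xi\,(\hat\Sigma\otimes \mathrm{Id})\,\hat\Xi^* .
\]
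If some step is undefined, set $\hat\beta=0$ and $\hat\Omega=\mathrm{Id}$. The procedure uses neither $\psi$ nor $r$, and it does not estimate the factors.

\subsection{Identification and Asymptotic Theory}
\label{sec:theory}

\paragraph{Assumption A (Dynamics).}
\begin{enumerate}[(i)]
\item $\det(\mathrm{Id}-\sum_kV_kz^k)\ne0$ for $|z|\le1$, and $(Y_t)_{t\in\mathbb Z}$ is the bounded solution of \eqref{eq:model}.
\item $V_{1,cc}\ne0$ for every $c$.
\end{enumerate}

\paragraph{Assumption B (Factors and loadings).}
\begin{enumerate}[(i)]
\item The process $(f_t)$ is bounded, strictly stationary and independent of the errors. It need not be ergodic.
\item $\ker\Lambda_{-c}\subset\ker\Lambda_c$ for every $c$.
\item $\operatorname{rank}\Lambda_c<J$ for every $c$.
\end{enumerate}

\paragraph{Assumption C (Errors and supports).}
\begin{enumerate}[(i)]
\item The $\varepsilon_{t,c}$ are independent over $t$ and $c$ and have mean zero. Each has a density $q_c$ that is bounded, continuous and positive on a bounded open convex set $E_c$, and zero elsewhere.
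\item The open sets $O_c=\supp(Y_{t,c}-\varepsilon_{t,c})+E_c$ are connected and have a point in common.
\end{enumerate}

\noindent\textit{Remark.}
Conditions B(ii) and B(iii) hold whenever $r<J$ and each $\Lambda_c$ has full column rank. Condition C(ii) holds, for example, if the intercepts vanish and the law of the factor path has a connected support containing zero. Bounded factors and errors suit this setting, since the generalized logit with a positive shift is bounded on the simplex. Independence across regions is stronger than the weak dependence in the theory of \citet{MH}, whose feasible standard errors use a block-diagonal covariance. Errors within a region may be dependent.

We write $\mu\wedge\nu$ for the largest measure that lies below both $\mu$ and $\nu$.

\begin{theorem}[Identification]
\label{thm:id}
Let $\psi:\mathcal P\to\R^J$ be any Borel injection, and suppose Assumptions A--C hold.
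\begin{enumerate}[(i)]
\item $\ker A_\rho=\NN\ne\{0\}$, and $\ker A_\lambda=\{0\}$ for every real $\lambda\ne\rho$ with $|\lambda|\ge|\rho|$.
\item For any nonzero $h\in\ker A_\rho$ and any $i\ne0$, the coefficient $\beta_i$ is the only number $b$ for which $h_i-bh_0$ is constant almost everywhere with respect to $\mu_0\wedge\mu_i$.
\item Any two representations of one density process that satisfy Assumptions A--C have the same $V_1,\ldots,V_p$. Suppose also that, in the first, the column spaces of $\Lambda_1,\ldots,\Lambda_C$ have only zero in common. Then its transformation is an affine function of that of the second, almost everywhere with respect to $\mu_1\wedge\cdots\wedge\mu_C$.
\end{enumerate}
\end{theorem}

For estimation we add smoothness and weak dependence, and we let the factors trend.

\paragraph{Assumption D (Smoothness and sampling).}
\begin{enumerate}[(i)]
\item The weights lie in a compact convex set $\mathcal P\subset\R^J$, and $\psi$ is a real-analytic diffeomorphism on an open neighborhood of $\mathcal P$.
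\item In the sample, $f_t=F(t/T)+\check f_t$. Here $F$ is Lipschitz on $[0,1]$ and equals $F(0)$ to the left of $0$, and $(\check f_t)$ satisfies B(i). The \emph{population model} has factors $F(\upsilon)+\check f_t$, where $\upsilon$ is an independent uniform variable on $[0,1]$. It takes values in $\psi(\mathcal P)$ and satisfies Assumptions A--C. The objects of Section~\ref{sec:eigen} refer to it.
\item The solution $(\check Y_t)$ of \eqref{eq:model} with factors $\check f_t$ is strongly mixing with summable coefficients. For some $\kappa<\infty$ and all small $s$, the law of $(\check Y_t,\ldots,\check Y_{t-p})$ gives mass at least $\exp\{-\log^\kappa(1/s)\}$ to every ball of radius $s$ centered in its support.
\end{enumerate}

\noindent\textit{Remark.}
Condition D(i) covers the raw weights and the generalized logit with any positive shift. It also covers log-ratios and powers of weights that stay away from zero. Condition D(iii) holds if $\check f_t$ is a stable VAR with independent, identically distributed innovations, and these innovations and the errors have densities on convex bodies that are bounded below by a multiple of a power of the distance to the boundary. Mixing then follows from \citet{Mok}. The ball condition follows by placing each of the last $O(\log(1/s))$ innovations in a ball of radius proportional to $s$.

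\begin{theorem}[Asymptotic normality of $\hat\beta$]
\label{thm:clt}
Suppose Assumption D holds and $|\rho|\le\bar\lambda$. Let $T\to\infty$ with the population model fixed.
\begin{enumerate}[(i)]
\item With probability tending to one, $\hat m=m$. Each $\hat h^j$ is within $O_p(T^{-1/2+o(1)})$ of $\NN$ in $\HH$.
\item With probability tending to one, the eigenvalues of $\hat\Omega$ lie in a fixed compact subset of $(0,\infty)$. Moreover,
\[
\sqrt T\,\hat\Omega^{-1/2}(\hat\beta-\beta)\xrightarrow{d}N(0,\mathrm{Id}).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Edge selection]
\label{cor:fdr}
Suppose the conditions of Theorem~\ref{thm:clt} hold for every $c$. Test the hypotheses $V_{k,cd}\le0$, $c\ne d$, with the statistics $\sqrt T\hat\beta_i/\hat\Omega_{ii}^{1/2}$ and the procedure of \citet{BY} at level $q\in(0,1)$. The limit superior of the false discovery rate is at most $q$, and all positive edges are selected with probability tending to one.
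\end{corollary}

In practice a density is seen only through draws from it. Fix a bounded function $\chi$ whose mean under each spline mixture is the weight vector of that mixture; the dual basis of the splines provides one. A monomial $w_{j_1}\cdots w_{j_k}$ in the weights is estimated without bias by averaging $\chi_{j_1}(x_1)\cdots\chi_{j_k}(x_k)$ over ordered $k$-tuples of distinct draws \citep{Hoe}. Multiplying over cells $(t,c)$ and taking linear combinations gives an unbiased estimate of any polynomial. Steps 1--4 use the data only through time averages of polynomials of degree at most $2L$, so these estimates can be substituted throughout.

\begin{corollary}[Sampled densities]
\label{cor:sample}
Fix $\eta>0$. Suppose that, given all the densities, we observe $\lceil T^\eta\rceil$ independent draws from each $P_{t,c}$, independently across cells. With the substitution just described, Theorem~\ref{thm:clt} and Corollary~\ref{cor:fdr} remain true.
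\end{corollary}

Finally, we remove the restriction to finitely many coordinates.

\paragraph{Assumption E (Infinite dimension).}
\begin{enumerate}[(i)]
\item $\mathcal P$ is a compact metric space, and $\psi$ is a continuous injection into a separable Hilbert space. Equation \eqref{eq:model} holds there with $\alpha_c=0$ and $r<\infty$.
\item The errors are independent over $t$ and $c$, identically distributed over $t$, and have mean zero and convex supports $E_c$. There are a constant $M$ and a compact, convex, symmetric set $\mathcal K$ with infinite-dimensional span such that $M^{-1}\mathcal K\subset E_c\subset M\mathcal K$.
\item The columns of each $\Lambda_c$ lie in the linear span of $\mathcal K$. The law of the factor path has a convex support, in the product topology, that contains zero.
\end{enumerate}

\noindent\textit{Remark.}
For example, $\psi$ may be the centered log-density or the quantile function, less that of a reference density, and $\mathcal K$ may be a small Hilbert cube of smooth functions. The number of factors is arbitrary.

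\begin{theorem}[Identification in infinite dimension]
\label{thm:hilbert}
Suppose two representations of one density process satisfy Assumptions A, B(i), B(ii) and E. Then they have the same $V_{k,cd}$ for all $k$ and all $c\ne d$. If region $c$ has an incoming edge, they also have the same $V_{k,cc}$ for all $k$.
\end{theorem}

The central step behind Theorems~\ref{thm:id} and~\ref{thm:clt} is Proposition~\ref{prop:rigid}. A solution of the moment equation must also solve it conditionally on the factors. Given the factors, the conditional mean depends on the lags only through one linear combination, and it is also additive in them. If region $c$ has a second active lag, these two properties force linearity. If it has none, nonlinear solutions can exist, but their eigenvalues have modulus at most $\rho^2$. The root-$T$ rate is possible because $A_\lambda$ is a compact perturbation of an operator that is bounded below, which turns uniqueness into a linear error bound.

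\section{Conclusion}
\label{sec:conc}

Under the stated conditions, the directed network of a density-valued VAR with latent factors can be recovered without choosing coordinates for the densities. One conditional moment equation determines the coefficients and the coordinates that are free of the factors. For analytic transformations it yields root-$T$ inference on edges, also when the densities are sampled.

The results have limits. They assume that some transformation makes the model linear, and they exclude unbounded errors and regions without an own first lag. The limit theory is pointwise, with $C$, $J$ and $r$ fixed. The full polynomial sieve is large, so a data set of the size studied by \citet{MH} would require a much smaller family of candidate functions; we make no claim about finite-sample accuracy. In infinite dimension we prove identification only.

\section{Appendix}

We first prove the results of Section~\ref{sec:theory} and then the auxiliary results that they use. Norms without a subscript are population norms, and $M$ denotes finite constants that do not depend on $T$. A Borel injection between standard Borel spaces has a Borel inverse on its image. Functions of $P_{t,c}$ and functions of $Y_{t,c}$ are therefore the same thing, and in arguments about identification we write $X_{t,i}$ for $Y_{t-k,d}$ and $O_i$ for $O_d$ when $i=(k,d)$.

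\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Assumption B(iii) gives $m\ge1$. The map $a\mapsto n(a)$ is injective because $Y_{t,c}$ has a density, and $A_\rho$ vanishes on $\NN$ because $\varepsilon_{t,c}$ is independent of $W_t$. If $|\lambda|\ge|\rho|$ and $A_\lambda h=0$, Proposition~\ref{prop:rigid} with $b=0$ gives $h=n(a)$ with $a\in\mathcal A$ and $(\rho-\lambda)a=0$. This proves (i).

For $h=n(a)$ with $a\ne0$, the function $h_i-bh_0$ equals $(\beta_i-b)a'y$ up to a constant. By Lemma~\ref{lem:compact}(i), $\mu_0\wedge\mu_i$ has a positive density on the nonempty open set $O_0\cap O_i$. This proves (ii).

Parts (i) and (ii) express $\beta$ in terms of the law of the observed process, so two representations have the same coefficients. They also have the same $\ker A_\rho$. Hence, for every $a$ orthogonal to the columns of $\Lambda_c$, the function $a'\psi$ is $\mu_c$-almost everywhere an affine function of the second transformation. If the column spaces have only zero in common, these vectors $a$ span $\R^J$ as $c$ varies. This proves (iii).
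\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Take $\psi_T$ and $\epsilon=T^{-1/2+o(1)}$ from Lemma~\ref{lem:poly}. Note that $\epsilon=o(\tau)$ and $\tau^2=o(T^{-1/2})$. Define $n_T(a)$ and $\NN_T$ as $n(a)$ and $\NN$, with $\psi_T$ in place of $\psi$. Then $\NN_T\subset\HH_T$ and $\|n_T(a)-n(a)\|\le M|a|/T$. Statements about random quantities hold with probability tending to one.

\medskip\noindent\textbf{Step 1 (The sample operator).}
Let $\Pi$ be the population projection on $\WW_T$. By Lemma~\ref{lem:poly}(iii), the sample and population inner products agree up to factors $1+O_p(\epsilon)$. Since $S_\lambda\HH_T\subset\WW_T$, the same lemma gives, on $\HH_T$ and uniformly in $\lambda$,
\begin{equation}
\hat A_\lambda=\hat A_\rho-(\lambda-\rho)B,\qquad \|\hat A_\lambda-\Pi A_\lambda\|=O_p(\epsilon).
\label{eq:opr}
\end{equation}
In particular, $\hat A_\rho$ has norm $O_p(\epsilon)$ on $\NN_T$.

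Polynomials are dense in $\WW$ and $K$ is compact, so $\|(\mathrm{Id}-\Pi)K\|\to0$. Write $h\in\HH_T$ as $n+u$ with $n\in\NN$ and $u\perp\NN$. The function $Kn=S_\rho n$ is within $M\|n\|/T$ of $\WW_T$. Therefore
\begin{equation}
\|(\mathrm{Id}-\Pi)A_\lambda h\|=\|(\mathrm{Id}-\Pi)Kh\|\le o(1)\|u\|+M\|h\|/T .
\label{eq:gal}
\end{equation}
With Lemma~\ref{lem:bound}(ii), this gives, uniformly in $h$ and in $|\rho|\le|\lambda|\le\bar\lambda$,
\begin{equation}
\|\hat A_\lambda h\|\ge\tfrac\gamma2\bigl(\|u\|+|\lambda-\rho|\,\|h\|\bigr)-O_p(\epsilon)\|h\| .
\label{eq:low}
\end{equation}

\medskip\noindent\textbf{Step 2 (The initial estimates).}
The value $\rho$ passes the threshold that defines $\tilde\rho$, so $|\tilde\rho|\ge|\rho|$. Then \eqref{eq:low} gives $\tilde\rho-\rho=O_p(\tau)$. It follows that $\hat A_{\tilde\rho}$ has norm $O_p(\tau)$ on the $m$-dimensional space $\NN_T$. By \eqref{eq:low} it is bounded below by $\gamma/3$ on $\HH_T\cap\NN^\perp$, which has codimension at most $m$. Thus $m$ singular values are $O_p(\tau)$, the others are bounded away from zero, and $\hat m=m$. Applying \eqref{eq:low} to $h\in\tilde\NN$ gives $\|u\|=O_p(\tau)\|h\|$. Since the dimensions agree, the projections on $\tilde\NN$ and $\NN_T$ differ by $O_p(\tau)$.

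Fix $a_1,\ldots,a_m\in\mathcal A$ such that the $n(a_j)$ are orthonormal. Neither $\hat\beta$ nor $\hat\Omega$ changes when the basis of $\tilde\NN$ is changed orthogonally, and the $\hat h^j$ undergo the same change. We may therefore assume that $\tilde h^j=n_T(a_j)+O_p(\tau)$. Let $h_*^j$ be the element of $\NN_T$ whose sample projection on $\tilde\NN$ is $\tilde h^j$. Then also $h^j_*=n_T(a_j)+O_p(\tau)$.

\medskip\noindent\textbf{Step 3 (The linear update).}
Write $\lambda=\rho+s$ and $h^j=h_*^j+u^j$ with $u^j\in\tilde\NN^\perp$. By \eqref{eq:opr}, the $j$th residual in the least-squares criterion is
\[
\hat A_\rho h_*^j+(\rho-\tilde\rho)B(h_*^j-\tilde h^j)-\hat D(s,u)_j .
\]
The first two terms sum to $\xi^j+O_p(\tau^2)$, where $\xi^j=\hat A_\rho n_T(a_j)=O_p(\epsilon)$.

On $\R\times(\HH_T\ominus\NN_T)^m$ define the nonrandom operator
\[
D_T(s,u)=\bigl(sBn_T(a_j)-\Pi A_\rho u^j\bigr)_j .
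\]
By Lemma~\ref{lem:bound}(i) and \eqref{eq:gal}, its singular values lie in a fixed compact subset of $(0,\infty)$ for large $T$. Extend $D_T$ and $\hat D$ by zero on the orthogonal complements of their domains. By Steps 1 and 2 the extensions differ by $O_p(\tau)$, and the nonzero singular values of both are bounded away from zero. Hence $\|\hat D^+-D_T^+\|=O_p(\tau)$ \citep{Wed}; the change of inner products contributes only $O_p(\epsilon)$. The minimizer therefore satisfies
\begin{equation}
(\hat s,\hat u)=D_T^+\xi+O_p(\tau^2)=O_p(\epsilon).
\label{eq:update}
\end{equation}
Since $\hat h^j=h_*^j+\hat u^j$, part (i) follows.

\medskip\noindent\textbf{Step 4 (The ratios).}
Let $[\cdot,\cdot]_i$ be the form of Section~\ref{sec:est} computed with population variances. The sample form lies between $1\pm O_p(\epsilon)$ times it. Taking $g_1=0$ or $g_2=0$ for the upper bound, and using $x^2+y^2\ge(x+y)^2/2$ for the lower bound, we have
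\[
\tfrac12\inf_{b\in\R}\int(g-b)^2\,d(\mu_0\wedge\mu_i)\le[g,g]_i\le\min\{\Var g(X_{t,0}),\Var g(X_{t,i})\}.
\]
Define $\ell_T$ by \eqref{eq:ell}, with $a_j'\psi_T$, $\beta_i$ and $[\cdot,\cdot]_i$ in place of $\hat h_0^j$, $\hat\beta_i$ and $[\cdot,\cdot]_{i,T}$. The lower bound and Assumption C(ii) keep its denominators away from zero. The upper bound then shows that $\|\ell_T\|\le M$.

Because $h^j_{*,i}=\beta_ih^j_{*,0}$ as polynomials, for $i\ne0$
\[
\hat\beta_i-\beta_i=\frac{\sum_j[\hat h_0^j,\,\hat u_i^j-\beta_i\hat u_0^j]_{i,T}}{\sum_j[\hat h_0^j,\hat h_0^j]_{i,T}}
=\ell_T(\hat s,\hat u)_i+O_p(\tau\epsilon).
\]
With $\Xi_T=\ell_TD_T^+$, equation \eqref{eq:update} gives
\begin{equation}
\hat\beta-\beta=\Xi_T\xi+o_p(T^{-1/2}),
\label{eq:lin}
\end{equation}
and the same bounds give $\|\hat\Xi-\Xi_T\|=o_p(1)$.

The map $\Xi_T$ is bounded and has a bounded right inverse. To see the latter, take $v\in\R^I$ and put $s=v_0$, $u_0^j=0$ and $u_i^j=v_ia_j'\psi_T$ for $i\ne0$. Then $\ell_T(s,u)=v$. Since $\ell_T$ vanishes on $\{0\}\times\NN_T^m$, we may project each $u^j$ on $\HH_T\ominus\NN_T$. After this projection $\Xi_TD_T(s,u)=v$ and $\|D_T(s,u)\|\le M|v|$.

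\medskip\noindent\textbf{Step 5 (The limit law).}
Let $z_t$ be a centered, population-orthonormal basis of $\WW_T$ evaluated at $W_t$. Put $e_t=(a_j'\varepsilon_{t,c})_j$ and $\Sigma=\Var e_t$, which is positive definite. The independent variables $a_j'\Lambda_cF(\upsilon)$ and $a_j'\Lambda_c\check f_t$ have a constant sum, so both are constant. In the sample, therefore, $R_t(\rho,n_T(a_j))=a_j'\varepsilon_{t,c}+\text{const}+O(1/T)$. Lemma~\ref{lem:poly}(iii) now gives, in this basis,
\begin{equation}
\xi=\frac1T\sum_{t=1}^Te_t\otimes z_t+o_p(T^{-1/2}).
\label{eq:score}
\end{equation}

Let $\mathcal G_t$ be generated by all factors, all errors of the other regions, and $\varepsilon_{s,c}$ for $s\le t$. Then $z_t$ is $\mathcal G_{t-1}$-measurable and $e_t$ is independent of $\mathcal G_{t-1}$. The variables $T^{-1/2}\Xi_T(e_t\otimes z_t)$ are thus martingale differences, and they are bounded by $T^{-1/2+o(1)}$. Their conditional variances sum to $\Omega_T+o_p(1)$, where $\Omega_T=\Xi_T(\Sigma\otimes\mathrm{Id})\Xi_T^*$. By Step 4, the eigenvalues of $\Omega_T$ lie in a fixed compact subset of $(0,\infty)$. The martingale central limit theorem \citep[Corollary 3.1]{HH}, with \eqref{eq:lin} and \eqref{eq:score}, shows that $\sqrt T\Omega_T^{-1/2}(\hat\beta-\beta)$ is asymptotically standard normal.

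Finally, $R_t(\tilde\rho,\tilde h^j)-a_j'\varepsilon_{t,c}$ has sample standard deviation $O_p(\tau)$. Hence $\hat\Sigma\to\Sigma$ and $\hat\Omega-\Omega_T\to0$ in probability. This proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fdr}]
Every subsequence has a further subsequence along which the finite vector of $p$-values converges in law. By Theorem~\ref{thm:clt}, a limiting $p$-value is $0$, uniform or $1$ according as the coefficient is positive, zero or negative. The thresholds of the procedure lie in $(0,1)$, so the false discovery proportion is almost surely continuous at the limit. Its expectation at the limit is at most $q$ under any dependence \citep[Theorem 1.3]{BY}. A $p$-value that tends to zero eventually falls below the smallest threshold.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
Let $N=\lceil T^\eta\rceil$ and condition on the densities. Let $g$ be a polynomial of degree at most $2L$ in $\mathbf P_t=(P_t,\ldots,P_{t-p})$, and let $\hat g_t$ be its unbiased estimate. Write each $\chi(x)$ as its mean plus a centered term and expand. This gives
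\[
\hat g_t-g(\mathbf P_t)=\sum_{\nu\ne0}\frac{\partial^\nu g(\mathbf P_t)}{\nu!}\,U_\nu ,
\]
where $U_\nu$ is the estimate of the monomial with multi-index $\nu$, computed from the centered terms.

For a factor of degree $k$ within one cell, two tuples of draws are uncorrelated unless they use the same $k$ draws. Its second moment is therefore at most $M^kk!/\{N(N-1)\cdots(N-k+1)\}$. Since cells are independent, $EU_\nu^2\le(ML/N)^{|\nu|}$ for large $T$. By Lemma~\ref{lem:poly}(i), the standard deviation of $\hat g_t$ is at most
\[
2\bigl(e^{ML^{5/2}N^{-1/2}}-1\bigr)\|g\|_{\mathcal S}=T^{-\eta/2+o(1)}\|g\|_{\mathcal S}.
\]

The errors $\hat g_t-g(\mathbf P_t)$ are centered, and independent at dates more than $p$ apart. Apply the bound to the $T^{o(1)}$ elements of an orthonormal polynomial basis and to their products, using Lemma~\ref{lem:poly}(ii). The substitution changes the sample covariance matrix by $O_p(T^{-1/2-\eta/2+o(1)})$ in operator norm. All quantities in Steps 1--4 of Section~\ref{sec:est} are computed from that matrix. The agreement of the inner products, \eqref{eq:opr}, \eqref{eq:score} and the consistency of $\hat\Sigma$ are therefore preserved, and the preceding two proofs apply unchanged.
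\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hilbert}]
Fix $c$ and mark the second representation by a dagger. It suffices to show that $\beta^\dagger=\beta$ whenever $\beta_j\ne0$ for some $j\ne0$. Indeed, by symmetry the same then holds when $\beta^\dagger_j\ne0$ for some $j\ne0$, and in the remaining case both rows vanish outside the index $0$.

Choose $a\ne0$ in the span of $\mathcal K^\dagger$, orthogonal to the finitely many columns of $\Lambda^\dagger_c$. The function $h=\langle a,\psi^\dagger\circ\psi^{-1}\rangle$ is continuous on $\psi(\mathcal P)$. It is not constant on $\mathcal Y=\supp Y_{t,c}$, because $\langle a,\varepsilon^\dagger_{t,c}\rangle$ is nondegenerate. The second representation gives $E[h(Y_{t,c})\mid W_t]=\sum_i\beta^\dagger_ih(X_{t,i})$. Put $G(\theta)=Eh(\theta+\varepsilon_{t,c})$. By Lemma~\ref{lem:proxy} and continuity,
\begin{equation}
G\Bigl(\sum_i\beta_ix_i+\Lambda_cf\Bigr)=\sum_i\beta^\dagger_ih(x_i)
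\quad\text{for all }(x,f)\in\mathcal X=\supp(X_t,f_t).
\label{eq:pex}
\end{equation}

Give the span of $\mathcal K$ the norm whose unit ball is $\mathcal K$. Neighborhoods and smallness now refer to this norm, which is stronger than the Hilbert norm. The impulse responses are summable, so $\mathcal Y$ is a bounded convex neighborhood of zero. The set $\mathcal X$ is a continuous linear image of a compact convex set, so it is convex. Set the factors and the errors before $t-p$ to zero. The map from $(\varepsilon_{t-1},\ldots,\varepsilon_{t-p})$ to $X_t$ is given by an invertible scalar matrix, so $\mathcal X$ contains $(x,0)$ for all small $x$. By convexity, if $(x,f)\in\mathcal X$ and $0\le s<1$, then $\mathcal X$ contains $(sx+x',sf)$ for all small $x'$.

At the point $(sx,sf)$, let $\theta$ be the argument of $G$ and put $\Delta(v)=G(\theta+v)-G(\theta)$. Perturb coordinate $0$ by $v/\rho$ and coordinate $j$ by $w/\beta_j$. For small $v$ and $w$, equation \eqref{eq:pex} gives
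\[
\Delta(v+w)=\Delta(v)+\Delta(w),\qquad
\Delta(v)=\rho^\dagger\{h(sx_0+v/\rho)-h(sx_0)\}.
\]
A continuous, locally additive function is locally linear, and $\rho^\dagger\ne0$. Hence $h$ is locally affine on the open convex set $\bigcup_{0\le s<1}s\mathcal Y$. It is therefore affine on that set and, by continuity along rays, on $\mathcal Y$. Thus $h=h(0)+l$ on $\mathcal Y$ for a linear functional $l\ne0$.

For small $x$ and $f=0$, equation \eqref{eq:pex} now gives $\sum_i(\beta_i-\beta_i^\dagger)\,l(x_i)=0$. Varying one $x_i$ at a time yields $\beta^\dagger=\beta$.
\end{proof}

\subsection{Auxiliary results}

\begin{lemma}[Supports and compactness]
\label{lem:compact}
Suppose Assumptions A--C hold.
\begin{enumerate}[(i)]
\item The density of $\mu_i$ vanishes outside $O_i$ and is locally bounded away from zero on $O_i$. Moreover, $X_t=\bar X_t+X_t^\circ$, where $X_t^\circ$ is independent of $(\bar X_t,f_t)$ and has a density that is positive exactly on an open set $\mathcal E$. The $i$th projection of the open set $\mathcal O=\supp\bar X_t+\mathcal E$ is $O_i$.
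\item Let $Z$ be a bounded random vector whose conditional density given $Z'$ is bounded by a constant. Then $g\mapsto E[g(Z)\mid Z']$ is a compact operator between the $L^2$ spaces of $Z$ and $Z'$.
\item $K$ is compact, and $S_\lambda$ is bounded below for every $\lambda\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The density of $Y_{t,d}$ at $y$ is $Eq_d(y-Y_{t,d}+\varepsilon_{t,d})$. It is positive exactly on $O_d$, and it is lower semicontinuous by Fatou's lemma. This gives the first claim.

Let $X_t^\circ$ collect the terms in $\varepsilon_{t-1},\ldots,\varepsilon_{t-p}$ in the moving-average form of $X_t$. It is the image of these errors under a triangular linear map with unit diagonal, so it has the stated properties. For $i=(k,d)$, the $i$th projection of $\mathcal E$ is $E_d+\Gamma$, where $\Gamma$ is the range of the terms in $\varepsilon_{t-k-1},\ldots,\varepsilon_{t-p}$. Also $\supp(X_{t,i}-\varepsilon_{t-k,d})=\supp\bar X_{t,i}+\overline\Gamma$. Since $E_d$ is open, $\overline\Gamma+E_d=\Gamma+E_d$, and the last claim follows.

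(ii) Let $p(z\mid z')\le M$ be the conditional density and $p(z)$ the marginal density. The squared Hilbert--Schmidt norm of the operator is
\[
\int_{\{p>0\}}\frac{E\,p(z\mid Z')^2}{p(z)}\,dz\le M\,\mathrm{Leb}\{p>0\}<\infty .
\]

(iii) The error $\varepsilon_{t,c}$ is independent of $(Y_{t,c}-\varepsilon_{t,c},W_t)$, so (ii) shows that $K$ is compact. In the same way, (ii) applies to $X_{t,i}$ given $X_{t,j}$ when $i\ne j$ and cell $i$ is not earlier than cell $j$. The off-diagonal blocks of $S_1^*S_1$ are these operators and their adjoints, and its diagonal blocks are identities. Thus $S_1^*S_1$ is the identity plus a compact operator.

If $S_1h=0$, then $\sum_ih_i(x_i)$ is constant almost everywhere on $\mathcal O$. By (i) each $h_i$ is locally integrable on $O_i$, and it has zero distributional gradient there. Since $O_i$ is connected, $h=0$ in $\HH$. By the Fredholm alternative $S_1$ is bounded below. Rescaling $h_0$ gives the claim for $S_\lambda$.
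\end{proof}

\begin{lemma}[Other regions as proxies]
\label{lem:proxy}
Suppose Assumptions A(i), B(i) and B(ii) hold, together with C(i) or E. If $\xi$ is an integrable function of $(X_t,\Lambda_cf_t)$ and $E[\xi\mid W_t]=0$, then $\xi=0$ almost surely.
\end{lemma}

\begin{proof}
By \eqref{eq:model}, $\Lambda_{-c}f_t+\varepsilon_{t,-c}$ is a function of $W_t$. Also $\varepsilon_{t,-c}$ is independent of $(X_t,f_t)$. For bounded measurable $g$, any vector $\omega$ and real $s$, it follows that
\[
E\bigl[e^{\mathrm is\langle\omega,\varepsilon_{t,-c}\rangle}\bigr]\;
E\bigl[\xi\, g(X_t)\,e^{\mathrm is\langle\omega,\Lambda_{-c}f_t\rangle}\bigr]=0 .
\]
The first factor is nonzero for small $s$. The second is an entire function of $s$, because $f_t$ is bounded, so it vanishes identically. Uniqueness of Fourier transforms on the finite-dimensional range of $\Lambda_{-c}$ gives $E[\xi\mid X_t,\Lambda_{-c}f_t]=0$. By B(ii), $\Lambda_cf_t$ is a linear function of $\Lambda_{-c}f_t$, so this conditional expectation is $\xi$ itself.
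\end{proof}

\begin{proposition}[Rigidity]
\label{prop:rigid}
Suppose Assumptions A--C hold. Let $|\lambda|\ge|\rho|$, $h\in\HH$ and $b\in\R^J$ satisfy $A_\lambda h=b'Y_{t-1,c}$ in $\WW$. Then $h=n(a)$ for some $a\in\mathcal A$, and $b=(\rho-\lambda)a$.
\end{proposition}

\begin{proof}
Put $g_0(y)=\lambda h_0(y)+b'y$ and $g_i=h_i$ for $i\ne0$. Let
\[
\theta_t=Y_{t,c}-\varepsilon_{t,c}=\alpha_c+\sum_i\beta_iX_{t,i}+\Lambda_cf_t,
\qquad G(\theta)=\int h_0(\theta+e)\,q_c(e)\,de ,
\]
with $G=0$ where the integral does not converge absolutely. Then $Kh=E[G(\theta_t)\mid W_t]$. Lemma~\ref{lem:proxy} gives
\begin{equation}
G(\theta_t)=\sum_ig_i(X_{t,i})+\text{const}\qquad\text{almost surely}.
\label{eq:key}
\end{equation}

\medskip\noindent\textbf{Step 1 (A differential identity).}
By Lemma~\ref{lem:compact}(i), the function $\Phi(x)=\sum_ig_i(x_i)$ is locally integrable on $\mathcal O$. Condition \eqref{eq:key} on $(\bar X_t,f_t)=(\bar x,f)$. For almost every $(\bar x,f)$, the function $\Phi$ agrees almost everywhere on $\bar x+\mathcal E$ with a function of $\sum_i\beta_ix_i$. That sum is unchanged when $x_i$ moves by $\rho v$ and $x_0$ by $-\beta_iv$. Hence, in the sense of distributions,
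\begin{equation}
\rho\,\nabla g_i(x_i)=\beta_i\nabla g_0(x_0),\qquad i\ne0,
\label{eq:grad}
\end{equation}
on $\bar x+\mathcal E$. The admissible $\bar x$ are dense in $\supp\bar X_t$, so these open sets cover $\mathcal O$, and \eqref{eq:grad} holds on $\mathcal O$. Recall that the projections of $\mathcal O$ are the connected sets $O_i$. The next two steps show that $h_0$ is affine on $O_0$.

\medskip\noindent\textbf{Step 2 (At least two active lags).}
Suppose $\beta_i\ne0$ for some $i\ne0$. Differentiating \eqref{eq:grad} with respect to $x_0$ gives $\nabla^2g_0=0$ on $O_0$. Since $\lambda\ne0$, the function $h_0$ is affine.

\medskip\noindent\textbf{Step 3 (Only the own first lag).}
Suppose $\beta_i=0$ for all $i\ne0$. Then \eqref{eq:grad} shows that these $g_i$ are constant, and A(i) implies $|\rho|<1$. Write $Y_{t,c}=\varphi_t+Y_t^\circ$, where
\[
\varphi_t=\sum_{j\ge0}\rho^j(\alpha_c+\Lambda_cf_{t-j}),\qquad Y_t^\circ=\sum_{j\ge0}\rho^j\varepsilon_{t-j,c}.
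\]
These two processes are independent. Let $\pi$ be the law of $Y_t^\circ$, and define $Qg(y)=Eg(\rho y+\varepsilon_{t,c})$ on the full space $L^2(\pi)$, constants included. By Lemma~\ref{lem:compact}(ii), $Q$ is compact. Let $\mathbb P_k$ be the polynomials of degree at most $k$. Then $Q-\rho^k\mathrm{Id}$ maps $\mathbb P_k$ into $\mathbb P_{k-1}$, and $\bigcup_k\mathbb P_k$ is dense because $\pi$ has bounded support.

We claim that $Q$ has spectral radius at most $\rho^2$ on the quotient $L^2(\pi)/\mathbb P_1$. The adjoint of the quotient operator is the restriction of $Q^*$ to $\mathbb P_1^\perp$. It is compact, so every nonzero point $z$ of its spectrum has a complex eigenvector $w\perp\mathbb P_1$. Let $k\ge2$ be the least integer for which $\int wg\,d\pi\ne0$ for some $g\in\mathbb P_k$. Then
\[
z\int wg\,d\pi=\int w\,Qg\,d\pi=\rho^k\int wg\,d\pi ,
\]
so $z=\rho^k$. This proves the claim.

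The random functions $H_t=h_0(\varphi_t+\cdot)$ form a stationary, square-integrable sequence in $L^2(\pi)$. Since $\theta_t=\varphi_t+\rho Y^\circ_{t-1}$, equation \eqref{eq:key} says that $QH_t=\lambda H_{t-1}$ modulo $\mathbb P_1$, almost surely. Iterating and taking quotient norms,
\[
|\lambda|^{2k}E\|H_t\|^2=|\lambda|^{2k}E\|H_{t-k}\|^2\le\|Q^k\|^2E\|H_t\|^2\qquad\text{for all }k .
\]
As $|\lambda|\ge|\rho|>\rho^2$, the spectral radius formula forces $H_t\in\mathbb P_1$ almost surely.

The measure $\pi$ has a positive density on the open set $O^\circ=\rho\supp\pi+E_c$. Thus $h_0$ is affine almost everywhere on $\varphi+O^\circ$ for a dense set of $\varphi\in\supp\varphi_t$. These sets cover $O_0=\supp\varphi_t+O^\circ$, which is connected. So $h_0$ is affine.

\medskip\noindent\textbf{Step 4 (Conclusion).}
In both cases we may take $h_0(y)=a'y$. Then $G(\theta_t)=a'\theta_t$, and \eqref{eq:key} becomes
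\[
\sum_i\{g_i(X_{t,i})-\beta_ia'X_{t,i}\}=a'\Lambda_cf_t+\text{const}.
\]
Conditioning as in Step 1 shows that the additive function on the left has zero gradient on $\mathcal O$. Hence $g_i(y)=\beta_ia'y+\text{const}$ on $O_i$ for every $i$, and $a'\Lambda_cf_t$ is constant. For $i\ne0$ this gives $h=n(a)$. For $i=0$ it gives $\lambda a+b=\rho a$.
\end{proof}

\begin{lemma}[Linear error bounds]
\label{lem:bound}
Under Assumptions A--C there is $\gamma>0$ such that, for all $n\in\NN$, $u\perp\NN$ and $h=n+u$:
\begin{enumerate}[(i)]
\item $\|A_\rho u-Bn\|\ge\gamma(\|u\|+\|n\|)$;
\item $\|A_\lambda h\|\ge\gamma(\|u\|+|\lambda-\rho|\,\|h\|)$ whenever $|\rho|\le|\lambda|\le\bar\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
An injective operator that is the sum of a compact operator and an operator bounded below is itself bounded below. Otherwise some sequence of unit vectors would have images tending to zero, and a subsequence would converge to a unit vector in the kernel.

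(i) The map $n+u\mapsto A_\rho u-Bn=A_\rho(n+u)-Bn$ is $-S_\rho$ plus a compact operator, by Lemma~\ref{lem:compact}(iii) and because $\NN$ has finite dimension. Suppose it vanishes at $n(b)+u$. Then $A_\rho u=b'Y_{t-1,c}$. Proposition~\ref{prop:rigid} with $\lambda=\rho$ gives $b=0$ and $u\in\NN$, so $u=0$. The map is therefore injective, and (i) holds with some constant $\gamma_0$.

(ii) Write $A_\lambda h=A_\rho u-B\{(\lambda-\rho)n\}-(\lambda-\rho)Bu$, and note that $\|B\|\le1$. If $|\lambda-\rho|<\gamma_0/2$, part (i) gives $\|A_\lambda h\|\ge\frac{\gamma_0}2(\|u\|+|\lambda-\rho|\,\|n\|)$. The remaining values of $\lambda$ form a compact set. On it each $A_\lambda=K-S_\lambda$ is injective by Proposition~\ref{prop:rigid}, and hence bounded below. The bound is uniform because $A_\lambda$ is continuous in $\lambda$. Decreasing the constant gives (ii).
\end{proof}

\begin{lemma}[Polynomial bounds]
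\label{lem:poly}
Suppose Assumption D holds. Let $\mathcal S$ be the population support of $\mathbf P_t=(P_t,\ldots,P_{t-p})$, and let $\|g\|_{\mathcal S}=\sup_{\mathcal S}|g|$. For large $T$ the following hold.
\begin{enumerate}[(i)]
\item If $g$ is a polynomial of degree at most $2L$, then $|\partial^\nu g(\mathbf P_t)|\le2(ML^2)^{|\nu|}\|g\|_{\mathcal S}$ almost surely, for every multi-index $\nu$ and every sample date $t$.
\item Uniformly over polynomials of degree at most $L$, $\|g\|_{\mathcal S}\le T^{o(1)}(Eg^2)^{1/2}$.
\item There is $\epsilon=T^{-1/2+o(1)}\ge T^{-1/2}$ such that the sample mean vector and second-moment matrix of a population-orthonormal basis of these polynomials are within $O_p(\epsilon)$ of their population values, in operator norm.
\item There is a polynomial map $\psi_T$ of degree at most $L$ with $\sup_{\mathcal P}|\psi_T-\psi|\le1/T$.
\end{enumerate}
\end{lemma}

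\begin{proof}
Let $\Psi$ apply $\psi$ to each cell, and put $\check{\mathbf Y}_t=(\check Y_t,\ldots,\check Y_{t-p})$. In the population model $\Psi(\mathbf P_t)=\check{\mathbf Y}_t+\Theta F(\upsilon)$ for a fixed matrix $\Theta$. The impulse responses decay geometrically and $F$ is Lipschitz, so in the sample
\begin{equation}
\Psi(\mathbf P_t)=\check{\mathbf Y}_t+\Theta F(t/T)+O(1/T),
\label{eq:trend}
\end{equation}
with a nonrandom remainder. In particular, each sample point is within $M/T$ of $\mathcal S$.

(i) Varying the last $p+1$ error vectors shows that $\Psi(\mathcal S)$ is a union of translates of one convex body. Each of its points is therefore the vertex of a cone of fixed height and opening contained in it. A diffeomorphism defined near a compact set preserves this property, with other constants. So each point of $\mathcal S$ lies in a convex subset of $\mathcal S$ whose width is bounded below.

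On a convex body of width $w$, a polynomial of degree $k$ satisfies $\sup|\nabla g|\le4k^2w^{-1}\sup|g|$ \citep{Wil}. Iterating gives $\|\partial^\nu g\|_{\mathcal S}\le(ML^2)^{|\nu|}\|g\|_{\mathcal S}$. By Taylor's formula,
\begin{equation}
|g(x')-g(x)|\le\bigl(e^{ML^2|x'-x|}-1\bigr)\|g\|_{\mathcal S}\qquad\text{for }x\in\mathcal S\text{ and all }x' .
\label{eq:taylor}
\end{equation}
Apply \eqref{eq:taylor} to $\partial^\nu g$ at distance $M/T$ to obtain (i).

(ii) By \eqref{eq:taylor}, $|g|\ge\|g\|_{\mathcal S}/2$ on a ball of radius $1/(ML^2)$ around a point of $\mathcal S$ where $|g|$ is largest. By D(iii) and the Lipschitz properties of $F$ and $\Psi^{-1}$, this ball has population mass at least $\exp\{-M\log^{\max(\kappa,1)}L\}=T^{-o(1)}$.

(iii) The basis has $T^{o(1)}$ elements, so it suffices to bound each entry. By (i) and (ii), a product of two basis elements is bounded by $T^{o(1)}$ in the sample. By \eqref{eq:trend} and \eqref{eq:taylor}, the expectation of its time average is within $T^{-1+o(1)}$ of its population mean. At each date the product is a function of $\check{\mathbf Y}_t$. The covariance inequality for bounded strongly mixing variables \citep[Theorem A.5]{HH} therefore bounds the variance of its average by $T^{-1+o(1)}$. Means are treated in the same way.

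(iv) A function that is real-analytic near a convex body is approximated on it by polynomials of degree $L$ with error at most $Me^{-L/M}$ \citep{Sic}. Since $L\ge\log^2T$, this is eventually below $1/T$.
\end{proof}

\end{document}
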